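# Unraveling What Jacobian Regularization Penalizes in World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

World models are often trained with a penalty on the Jacobian of their latent dynamics. The latent coordinates are also learned, so this penalty can be lowered without changing any prediction. We ask how much of it survives arbitrarily small changes of coordinates. For noise-free, aperiodic ergodic rollouts in dimension at least four, the answer is exactly $\sqrt{\|\kappa\|^2+|\lambda|^2}$. Here $\kappa=|\ddot x|/|\dot x|$ is a trajectory-straightening loss, and $\lambda$ is the Lyapunov spectrum, which no change of coordinates affects. With one spare coordinate, the infimum over all changes of coordinates is $|\lambda|$, and every minimizing sequence of bounded scale becomes uninformative under any fixed Gaussian representation error. In contrast, zero-drift noise in the transition predictor, however weak, makes the entire penalty survive, provided it reaches the hidden state with full rank.

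## 1 Introduction

A world model encodes observations into a latent state and predicts by rolling that state forward. Fang, Du, Wang and Zhang [1] describe these rollouts by a stochastic differential equation. They relate the propagation of representation errors to the Jacobians of its coefficients, and propose adding the Frobenius norm of the Jacobian to the training loss.

Their analysis holds the latent coordinates fixed, whereas end-to-end training does not. Compose the encoder with a diffeomorphism, transport the dynamics, and compose the decoder and the policy with the inverse. Every prediction is unchanged, but the Jacobian changes. If the diffeomorphism is uniformly close to the identity, the latent codes barely move. This raises a question: *which part of the Jacobian penalty constrains the representation, and which part can be removed at no visible cost?*

We answer this for the norm and for its square. The main contributions are as follows.

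- *Jacobian regularization as trajectory straightening.* Without noise, only the derivative along the direction of motion constrains the representation. All other directions together can be reduced to the Lyapunov spectrum, and no further (Theorem 3.3). This needs no extra coordinates and holds even if the latent law has a smooth density.
- *Latent noise as a safeguard.* For the stochastic rollout equations of [1], under a rank condition, no part of the penalty can be removed in this way (Theorem 3.5). This holds although the sequence model itself is deterministic.
- *Collapse at the global infimum.* Without noise, and with one spare coordinate, the infimum of the penalty is the norm of the Lyapunov spectrum. Approaching it at bounded scale destroys robustness to representation errors, even though every change of coordinates is invertible (Theorem 4.1).

**Notation.** We write $|\cdot|$ for the Euclidean and Frobenius norms, $D$ for the Jacobian, and $\|\cdot\|_p$ for the norm of $L^p(\mu)$. The standard basis of $\mathbb R^n$ is $e_0,\dots,e_{n-1}$. Vector fields act on functions by differentiation. Constants $C$ may change from line to line.

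## 2 Related Work

**Jacobian regularization.** The penalty has been used for classifiers [2], world models [1, 3] and neural differential equations [4]. Tagg, Frandsen and Ning [5] minimize a latent Jacobian norm numerically over learned coordinates. We determine the value of such a minimization and describe its minimizing sequences.

**Straightening and collapse.** Wang et al. [6] penalize the angle between consecutive latent velocities. For linear dynamics, they relate this to the transition matrix along the visited velocity directions. Our $\kappa$ is a continuous-time version that also counts changes of speed. Theorem 3.3 shows, for nonlinear dynamics, that penalizing the remaining directions effectively contributes only a coordinate-independent term. Collapse to slow or constant features is discussed in [7, 8]. Theorem 4.1 shows that it is forced even within a class of lossless encoders.

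**Adapted metrics.** The closest mathematical results characterize Lyapunov exponents by optimizing over Riemannian metrics; see Bochi and Navas [9] and Kawan [10]. A metric need not come from latent coordinates, and it does not see the rotational part of a Jacobian. We optimize over actual coordinates near the given ones, which produces the additional term $\kappa$.

**Prescribing derivatives.** Alberti [11] prescribes gradients off a small set, and Goldstein, Grochulska and Hajłasz [12] do so for diffeomorphisms. We also need the penalty on the exceptional set to be negligible, which is the point of Proposition B.1. The scheme of treating one long orbit and then filling a tower follows Bochi and Viana [13].

## 3 Demystifying the Jacobian Penalty: A Change-of-Coordinates Approach

With the policy absorbed into the sequence model, the rollouts of [1] take the form

$$
\text{Sequence model: } dh_t=f(h_t,z_t)\,dt,\qquad
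\text{Transition predictor: } dz_t=b(h_t)\,dt+\sigma(h_t)\,dB_t. \tag{1}
$$

With $x=(h,z)\in\mathbb R^n$, this is a special case of

$$
dx_t=g_0(x_t)\,dt+\sum_{k\ge1}g_k(x_t)\,dB^k_t,\qquad x_0\sim\mu. \tag{2}
$$

Throughout, the finitely many coefficients are smooth and bounded, with bounded derivatives of every order. Let $L$ be the generator, and take the rollout horizon as the unit of time.

A *recoding* is a smooth diffeomorphism $\Psi$ of $\mathbb R^n$. By Itô's formula, $\Psi(x_t)$ solves (2) with coefficients

$$
g_0^\Psi=(L\Psi)\circ\Psi^{-1},\qquad g_k^\Psi=(D\Psi\,g_k)\circ\Psi^{-1}\quad(k\ge1).
$$

Put $A_k^\Psi=Dg_k^\Psi\circ\Psi$ and $A_k=Dg_k$. The penalty of the recoded model is

$$
\mathcal J_p(\Psi)=\Big(\mathbb E\int_0^1\Big(\sum_{k\ge0}|A_k^\Psi(x_t)|^2\Big)^{p/2}dt\Big)^{1/p}.
$$

The choice $p=1$ gives the unsquared norm used in [1], and $p=2$ corresponds to the squared norm of [2].

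**Definition 3.1.** A sequence of recodings is *negligible* if $\Psi_j\to\mathrm{id}$ and $g_k^{\Psi_j}\to g_k$ uniformly for all $k\ge0$, and $\sup_j\mathcal J_4(\Psi_j)<\infty$. The *effective penalty* is

$$
\mathcal J_p^{\rm eff}=\inf\Big\{\liminf_j\mathcal J_p(\Psi_j):(\Psi_j)\text{ negligible}\Big\}.
$$

### 3.1 The Case with Noise-Free Rollouts

**Assumption 3.2.** The diffusion coefficients vanish. The probability measure $\mu$ is compactly supported, invariant and ergodic for the flow $F_t$ of $g=g_0$. It is not carried by a fixed point or a periodic orbit.

In this case we drop the index $k$. Let $\lambda=(\lambda_0,\dots,\lambda_{n-1})$ list the Lyapunov exponents with multiplicity, and set

$$
\kappa=\frac{|Dg\,g|}{|g|},\qquad\text{so that}\qquad \kappa(x_t)=\frac{|\ddot x_t|}{|\dot x_t|}.
$$

**Theorem 3.3 (Effective Penalty without Noise).** *Under Assumption 3.2, for $n\ge4$ and $p\in\{1,2\}$,*

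$$
\mathcal J_p^{\rm eff}=\mathcal R_p:=\sqrt{\|\kappa\|_p^2+|\lambda|^2}.
$$

*Moreover, $\liminf_j\mathcal J_p(\Psi_j)\ge\mathcal R_p$ whenever $\Psi_j\to\mathrm{id}$ uniformly.*

The lower bound is proved in Appendix A and the upper bound in Appendix B.

Along a negligible sequence, the flows $\Psi_jF_t\Psi_j^{-1}$ converge uniformly to $F_t$ on bounded time intervals. The response to a representation error of any fixed size is therefore unchanged in the limit. Yet the penalty no longer charges for transverse shear, rotation or transient growth.

The construction cuts bundles of trajectories into thin slices and tilts each slice. Tilting alone creates a large Jacobian between the slices. We also open small cracks between them, which makes their contribution vanish.

### 3.2 The Case with Noisy Rollouts

**Assumption 3.4.** The model has the form (1). The open set $\Omega$ on which $\sigma$ and $\partial_zf$ both have full row rank satisfies $\mathbb P(x_t\in\Omega)=1$ for almost every $t\in[0,1]$.

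**Theorem 3.5 (Noise Preserves the Whole Penalty).** *Under Assumption 3.4, $\mathcal J_p^{\rm eff}=\mathcal J_p(\mathrm{id})$ for $p\in\{1,2\}$.*

The proof is in Appendix D. It needs neither stationarity nor a lower bound on the size of $\sigma$. In [1], zero-drift noise acts as an implicit regularizer. Theorem 3.5 gives noise a second role: it prevents the explicit regularizer from being evaded.

## 4 Minimizing the Penalty over All Latent Coordinates

We return to Assumption 3.2 and allow large recodings. Add one idle coordinate, so that the model becomes $(g,0)$ on $\mathbb R^{n+1}$, with law $\mu\otimes\delta_0$.

**Theorem 4.1 (Global Infimum and Collapse).** *Let $p\in\{1,2\}$.*

1. *The infimum of $\mathcal J_p$ over all recodings of $\mathbb R^{n+1}$ is $|\lambda|$, and it is not attained.*
2. *Let $x\sim\mu$. Suppose that $\mathcal J_p(\Psi_j)\to|\lambda|$ and that the laws of $\Psi_j(x,0)$ are tight. Let $\zeta$ be an independent standard Gaussian vector. For every $\varepsilon>0$ and $\varphi\in L^2(\mu)$,*
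$$
\mathbb E\big[\varphi(x)\mid\Psi_j(x,0)+\varepsilon\zeta\big]\longrightarrow\mathbb E\varphi(x)\quad\text{in }L^2.
$$

The proof is in Appendix C. In the limit, no decoder of the noisy code predicts a given reward or observation better than a constant does. Centering the code and normalizing its total variance to one leaves $\mathcal J_p$ unchanged and ensures tightness, so it does not prevent this collapse.

## 5 A Worked Example

Take $d\ge2$ oscillators $\dot h_i=\omega_iz_i$, $\dot z_i=-\omega_ih_i$ with rationally independent frequencies. Let $\mu$ be uniform on the invariant torus with amplitudes $a_i>0$. To make the coefficients bounded, saturate each coordinate on the right-hand side far from the torus, keeping its derivative positive. Then $\lambda=0$ and $\kappa$ is constant. For $p=1,2$ we obtain:

| Quantity | Squared value |
|---|---|
| Penalty in the given coordinates | $2\sum\omega_i^2$ |
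| Effective penalty without noise | $\sum a_i^2\omega_i^4\big/\sum a_i^2\omega_i^2$ |
| Effective penalty with $\sigma=\varepsilon I$, as $\varepsilon\downarrow0$ | $2\sum\omega_i^2$ |
| Infimum without noise, with one idle coordinate | $0$ |

For comparable frequencies, the effective penalty thus jumps by a factor of order $\sqrt d$ at zero noise.

## 6 Conclusion

Without noise, Jacobian regularization constrains learned coordinates only through the straightness of trajectories. Noise that reaches the hidden state with full rank restores the entire penalty.

These results concern continuous time, the full Jacobian, and all smooth recodings. A recoding need not preserve the block form (1) or fit a given network, and we make no claim that gradient descent finds it. Theorem 3.3 leaves $n=3$ open, because its proof uses that $\pi_1(SO(n-1))$ is finite.

---

# Supplementary Materials

- Appendix A proves the lower bound in Theorem 3.3.
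- Appendix B constructs recodings that attain it, starting from a general proposition on flow boxes.
- Appendix C proves Theorem 4.1.
- Appendix D proves Theorem 3.5.

## A Lower Bound on the Effective Penalty

Under Assumption 3.2, almost every point is neither fixed nor periodic. Also $\|\kappa\|_p>0$, since otherwise almost every orbit would be a line traversed at constant nonzero speed.

Write $\Phi_t=DF_t(x)$. By Oseledets' theorem [14], almost every $x$ has a positively oriented basis $v_0,\dots,v_{n-1}$ such that, as $t\to\infty$,

$$
|\Phi_tv_i|=e^{\lambda_it+o(t)},\qquad \det\Phi_t=e^{t\sum_i\lambda_i+o(t)}. \tag{3}
$$

Since $\Phi_tg(x)=g(F_tx)$, recurrence shows that $g(x)$ has exponent zero. We may therefore take $v_0=g(x)$ and $\lambda_0=0$. Let $V_t$ be the matrix with columns $\Phi_tv_i$.

For a recoding $\Psi$, let $\kappa^\Psi(x)$ be the value of $|\ddot z|/|\dot z|$ at $t=0$ for $z(t)=\Psi(F_tx)$.

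**Lemma A.1.** *Every recoding satisfies $\mathcal J_p(\Psi)^2\ge\|\kappa^\Psi\|_p^2+|\lambda|^2$ for $p\in\{1,2\}$.*

*Proof.* Recoding preserves $\lambda$, so it suffices to treat $\Psi=\mathrm{id}$. Take the QR decomposition $V_t=Q_tR_t$ with $R_{ii}>0$, and let $q_i$ be the columns of $Q_t$. We have $R_{ii}\le|\Phi_tv_i|$ and $\prod_iR_{ii}=\det V_t$. Hence (3) forces $R_{ii}=e^{\lambda_it+o(t)}$.

From $\dot V=AV$ we get $\frac{d}{dt}\log R_{ii}=\langle q_i,Aq_i\rangle$, so this quantity has time average $\lambda_i$. Since $q_0=g/|g|$,

$$
|A|^2\ge\kappa^2+\sum_{i\ge1}\langle q_i,Aq_i\rangle^2.
$$

Now average in time and use Birkhoff's theorem. For $p=2$, apply Jensen's inequality to each term of the sum. For $p=1$, apply it to the Euclidean norm of $(\kappa,\langle q_1,Aq_1\rangle,\dots)$. ∎

**Lemma A.2.** *If $\Psi_j\to\mathrm{id}$ uniformly, then $\liminf_j\|\kappa^{\Psi_j}\|_p\ge\|\kappa\|_p$.*

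*Proof.* Fix $x$ with $g(x)\ne0$. Put $w_j(t)=\frac{d}{dt}\Psi_j(F_tx)$ and $w(t)=g(F_tx)$. By invariance and Fatou's lemma, it suffices to prove

$$
\liminf_j\int_0^1\frac{|\dot w_j|^p}{|w_j|^p}\,dt\ge\int_0^1\frac{|\dot w|^p}{|w|^p}\,dt. \tag{4}
$$

Pass to a subsequence attaining the lower limit, which we may assume finite. Then $a_j:=\max|w_j|\le C\min|w_j|$, and $w_j/a_j$ has uniformly bounded variation. By Helly's theorem, a further subsequence of $w_j/a_j$ converges pointwise to a function bounded away from zero.

The integrals of $w_j$ over every interval converge to those of $w$. Thus $a_j$ has a finite positive limit, and $w_j\to w$ almost everywhere.

Let $\mathrm d$ be the distance on $\mathbb R^n\setminus\{0\}$ with length element $|dv|/|v|$. For increasing points of convergence $t_i$, the integral on the left of (4) is at least

$$
\sum_i\frac{\mathrm d(w_j(t_i),w_j(t_{i+1}))^p}{(t_{i+1}-t_i)^{p-1}}.
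$$

Let $j\to\infty$, and then refine the points to fill $[0,1]$. ∎

Together, the two lemmas give the lower bound in Theorem 3.3.

## B Construction of Optimal Recodings

Put $s=1$ if $p=2$, and $s=\kappa/\|\kappa\|_1$ if $p=1$. In both cases

$$
\int s\,d\mu=1,\qquad \int(\kappa^2+s^2|\lambda|^2)^{p/2}d\mu=\mathcal R_p^p. \tag{5}
$$

Let $C_0$ be an upper bound for $(\kappa^2+s^2|\lambda|^2)^{1/2}$, and define $\ell(X)=|X|^p+(|X|-C_0)_+^4$ for matrices $X$. It suffices to find recodings with $\Psi_j\to\mathrm{id}$ and $g^{\Psi_j}\to g$ uniformly, and

$$
\limsup_j\int\ell(A^{\Psi_j})\,d\mu\le\mathcal R_p^p. \tag{6}
$$

Indeed, (6) also bounds $\mathcal J_4(\Psi_j)$. We will use that $X\mapsto\int\ell(X)$ is continuous on $L^4$ of any finite measure.

For a path of invertible matrices, put $K[W]=\dot WW^{-1}$. Then

$$
K[W_2W_1]=K[W_2]+W_2K[W_1]W_2^{-1}.
$$

Let $G=\{N:Ne_0=e_0,\ \det N>0\}$, let $G_1$ be its subgroup of determinant one, and let $\Delta(a)=\operatorname{diag}(1,\dots,1,a)$. Both groups deformation retract onto $SO(n-1)$, so their fundamental group is $\mathbb Z/2$ for $n\ge4$.

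An *admissible loop on $(0,T)$* is a smooth null-homotopic loop $N(t)$ in $G$ that has $\det N\le1$ and equals $I$ outside a compact subset of $(0,T)$.

### B.1 Realizing Matrix Loops by Diffeomorphisms

Use coordinates $(t,y)\in\mathbb R\times\mathbb R^{n-1}$, with $e_0$ the time direction.

**Proposition B.1.** *Let $N$ be admissible on $(0,T)$. Let $S$ be a compact subset of a bounded open set $U\subset\mathbb R^{n-1}$, let $\nu$ be a finite Borel measure on $U$, and let $\epsilon>0$. There are a compact set $S'\subset S$ with $\nu(S\setminus S')<\epsilon$ and a diffeomorphism $H$, compactly supported in $(0,T)\times U$, such that:*

1. *$|H-\mathrm{id}|+|\partial_tH-e_0|<\epsilon$ everywhere;*
2. *$|DH-N|<\epsilon$ on $(0,T)\times S'$;*
3. *$\|K[DH]-\mathbf 1_SK[N]\|_{L^4(dt\otimes\nu)}<\epsilon$.*

*Proof. Step 1: Rank-one loops.* Suppose $N=I+c(t)\xi^\top$, where $\xi\perp e_0$ is a unit vector and $\beta:=-\xi\cdot c$ takes values in $[0,1)$.

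The conclusion passes to $C^1$ limits of loops. We may therefore replace $c$ by $c-\eta\psi^5\xi$, where $\eta>0$ is small and $\psi\in C_c^\infty((0,T),[0,1])$ equals one on the support of $c$. This is the step that opens the cracks. It ensures that

$$
|\dot c|\le C\beta^{4/5}. \tag{7}
$$

For small $\delta>0$, take a smooth 1-periodic function $u$ with $-2/\delta\le u'\le1$, and with $u'=1$ outside an interval of length $\delta$ in each period. Take $\chi\in C_c^\infty(U,[0,1])$ equal to one on $S$, with $\nu(\operatorname{supp}\chi\setminus S)<\delta$. Define

$$
H(t,y)=(t,y)+k^{-1}\chi(y)\,u(k\,\xi\cdot y+\theta)\,c(t).
$$

By averaging over $\theta$, choose the phase so that the open set $B=\{y:u'(k\,\xi\cdot y+\theta)\ne1\}$ has measure at most $\delta\nu(U)$. Put $S'=S\setminus B$ and $\rho=\chi\,u'(k\,\xi\cdot y+\theta)$. For fixed $\delta$, uniformly as $k\to\infty$,

$$
DH=I+\rho\,c\,\xi^\top+O(1/k),\qquad \partial_tDH=\rho\,\dot c\,\xi^\top+O(1/k).
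$$

The leading term of $DH$ has determinant $1-\rho\beta\ge1-\max\beta>0$. For large $k$, the map $H$ is thus a proper local diffeomorphism of $\mathbb R^n$, hence a diffeomorphism. Properties 1 and 2 follow, and

$$
K[DH]=\frac{\rho\,\dot c\,\xi^\top}{1-\rho\beta}+O(1/k).
$$

The fraction equals $K[N]$ on $S'$, vanishes off $\operatorname{supp}\chi$, and is bounded independently of $\delta$ where $\rho\ge0$. Where $\rho<0$, (7) bounds it by

$$
\frac{C|\rho|\beta^{4/5}}{1+|\rho|\beta}\le C|\rho|^{1/5}\le C\delta^{-1/5}.
$$

The fourth power of the error in property 3 is therefore at most $C\delta^{1/5}+o(1)$ as $k\to\infty$. Choose $\delta$ small and then $k$ large.

*Step 2: Products.* Let $\Theta$ be a fixed smooth local diffeomorphism near $[0,T]\times\overline U$. The chain rule gives

$$
K[D(\Theta\circ H)]=\big(D^2\Theta(H)\,\partial_tH\big)D\Theta(H)^{-1}+D\Theta(H)\,K[DH]\,D\Theta(H)^{-1}.
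$$

If $H$ has properties 1 and 3 with $\epsilon\to0$, it follows that

$$
K[D(\Theta\circ H)]\longrightarrow K[D\Theta]+\mathbf 1_S\,D\Theta\,K[N]\,D\Theta^{-1}\quad\text{in }L^4. \tag{8}
$$

Over $S$, this limit is $K[D\Theta\,N]$.

Suppose the proposition holds for $N_1$ and $N_2$. Apply it to $(N_2,S)$ with accuracy $\epsilon_2$, obtaining $H_2$ and $S_2$. Then apply it to $(N_1,S_2)$ with accuracy $\epsilon_1$, obtaining $H_1$ and $S_1$.

Let $\epsilon_1\to0$ and use (8) with $\Theta=H_2$. The second term of the limit is supported over $S_2$, where $|DH_2-N_2|<\epsilon_2$. So the limit is within $O(\epsilon_2^{1/4})$ of $\mathbf 1_SK[N_2N_1]$. This gives property 3 for $H_2\circ H_1$. Properties 1 and 2, with $S'=S_1$, follow from the chain rule.

*Step 3: Factorization.* Write $N=\Delta(\det N)N'$. The first factor is covered by Step 1 because $\det N\le1$. The second is a null-homotopic loop in $G_1$.

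The Lie algebra of $G_1$ is spanned by the matrices $e_ie_j^\top$ with $j\ge1$, $i\ne j$, together with $(e_i+e_j)(e_i-e_j)^\top$ for $1\le i<j$. Choose a basis $X_1,X_2,\dots$ among these square-zero matrices. The map $(a_i)\mapsto\prod_i(I+a_iX_i)$ is a smooth chart at $I$. Hence every loop sufficiently close to $I$ is a product of loops covered by Step 1, with $\beta=0$.

Finally, take a smooth homotopy $N^\theta$ from $I$ to $N'$, supported in a compact subinterval of $(0,T)$. A fine subdivision expresses $N'$ as a product of loops $N^{\theta_{i+1}}(N^{\theta_i})^{-1}$, each close to $I$. Step 2 completes the proof. ∎

### B.2 The Cost of One Long Orbit

For $g(x)\ne0$, choose an invertible matrix $V_0$ with first column $g(x)$, and define

$$
\mathcal C(x,T)=\inf_N\int_0^T\ell\big(K[\Phi_tV_0N(t)]\big)\,dt,
$$

where $N$ ranges over admissible loops on $(0,T)$. This does not depend on $V_0$, since conjugation by a matrix fixing $e_0$ preserves admissibility.

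We first show how to join two paths at bounded speed.

**Lemma B.2.** *Let $Z:[0,\tau]\to G$ be smooth, with $\tau\ge1$ and $|K[Z]|\le C_1$. Let $X_0,X_1\in G$ satisfy $\det X_i\le1$ and $|X_i^{\pm1}|\le e^\tau$. Each homotopy class of paths in $G$ from $X_0Z_0$ to $X_1Z_\tau$ contains a Lipschitz path $\widetilde Z$ on $[0,\tau]$ with*

$$
\det\widetilde Z_t\le\det Z_t,\qquad |K[\widetilde Z]|\le C(n,C_1).
$$

*Proof.* The function $\log\det Z_t$ has slope at most $nC_1$ in absolute value. Let $a$ be the smaller of the two prescribed endpoint log-determinants, minus $nC_1\tau$.

On the first third of the interval, multiply $X_0Z_0$ on the left by matrices $\Delta(\cdot)$, so that its log-determinant decreases linearly to $a$. Do the same backwards from $X_1Z_\tau$ on the last third. These slopes have absolute value between $3nC_1$ and $C$. The required bounds therefore hold on both thirds, and $a\le\min_t\log\det Z_t$.

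It remains to join two matrices of log-determinant $a$. They differ by a left factor $Y\in G_1$ with $|Y^{\pm1}|\le e^{C\tau}$. We claim that $Y$ is joined to $I$ in $G_1$ by a path of length $\int|K|\le C\tau$.

Length is right-invariant, so factors can be treated separately. Write $Y=\operatorname{diag}(1,Y')(I+e_0w^\top)$ with $w\perp e_0$. The singular value decomposition handles $Y'$. A shear with $|w|\le1$ has bounded length. If $|w|>1$, write

$$
I+e_0w^\top=Q^{-1}\big(I+e_0w^\top/|w|\big)Q,
$$

where the symmetric matrix $Q\in G_1$ stretches $w$ by $|w|$ and contracts one perpendicular direction in $e_0^\perp$ by the same factor. This costs $O(1+\log|w|)$, proving the claim.

Inserting a full rotation in $SO(n-1)$ switches the homotopy class at bounded cost. Traverse the resulting path at constant speed on the middle third. ∎

**Lemma B.3.** *For almost every $x$, $\limsup_{T\to\infty}\mathcal C(x,T)/T\le\mathcal R_p^p$.*

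*Proof. Step 1: An optimal path.* Write $g_t=g(F_tx)$ and $E_0=g_t/|g_t|$. Complete $E_0$ to a positively oriented orthonormal frame with

$$
\dot E_i=-\langle\dot E_0,E_i\rangle E_0\qquad(i\ge1).
$$

This is Bishop's parallel frame [15]. Put $\vartheta(t)=\int_0^ts(F_ux)\,du$, which is $t+o(t)$ by (5).

Let $W_t$ have columns $g_t$ and $e^{\lambda_i\vartheta}E_i+\alpha_ig_t$ for $i\ge1$, where

$$
\dot\alpha_i=e^{\lambda_i\vartheta}\langle\dot E_0,E_i\rangle/|g_t|.
$$

Integrate from $0$ if $\lambda_i\ge0$, and from $+\infty$ if $\lambda_i<0$. Since $|\dot E_0|\le|A|$ and $|g_t|=e^{o(t)}$, this gives $|\alpha_i|\le e^{\lambda_it+o(t)}$. Differentiating the columns shows that

$$
K[W]=AE_0E_0^\top+s\sum_{i\ge1}\lambda_iE_iE_i^\top,\qquad |K[W]|^2=\kappa^2+s^2|\lambda|^2.
$$

By (5), the time average of $\ell(K[W])$ is $\mathcal R_p^p$.

*Step 2: Comparison with the true derivative.* Let $\Lambda=\operatorname{diag}(\lambda_i)$, and take $V_t$ from Appendix A. Both $W_te^{-t\Lambda}$ and $V_te^{-t\Lambda}$ have norm at most $e^{o(t)}$ and determinant $e^{o(t)}$. By Cramer's rule, their inverses also have norm at most $e^{o(t)}$.

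Given $T$, multiply the last column of $W$ by a positive constant of size $e^{o(T)}$, chosen so that $\det W_t\le\det V_t$ on $[0,T]$. This leaves $K[W]$ unchanged. On $[0,T]$, the matrix $M_t=W_tV_t^{-1}$ now satisfies

$$
M_tg_t=g_t,\qquad 0<\det M_t\le1,\qquad \sup_{t\le T}|M_t^{\pm1}|\le e^{o(T)}.
$$

*Step 3: Closing the loop.* Let $P=|g_t|(E_0,\dots,E_{n-1})$. Conjugation by $P$ preserves norms, and $|K[P]|\le C$. Hence $Z=P^{-1}V$ is a path in $G$ with $|K[Z]|\le C$. Also $P^{-1}W=(P^{-1}MP)Z$.

Fix $\eta\in(0,1/2)$. For large $T$, Lemma B.2 applies on $[0,\eta T]$ and on $[T-\eta T,T]$. Multiplying its paths by $P$ gives a Lipschitz path $\widetilde W$ that equals $V$ at times $0$ and $T$, equals $W$ on the middle interval, and has $|K[\widetilde W]|\le C$ elsewhere.

The loop $N=V^{-1}\widetilde W$ lies in $G$ and has determinant at most one. We choose the homotopy classes so that it is null-homotopic. Its cost is at most $T(\mathcal R_p^p+C\eta+o(1))$.

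Approximate the nonpositive function $\log\det N$ and the $G_1$ factor of $N$ separately, in $W^{1,4}$, by smooth ones that are constant near the endpoints. This yields admissible loops with arbitrarily close cost. Finally, let $\eta\to0$. ∎

### B.3 Proof of the Upper Bound

*Step 1: A tower.* Fix a point of $\operatorname{supp}\mu$ that is neither fixed nor periodic. Given $R$, a small enough closed transverse disc $\Sigma$ centered there has first return time $r\ge R$. The function $r$ is lower semicontinuous. Excluding countably many radii, the orbits through the rim of $\Sigma$ form a null set.

The map $\Gamma(t,y)=F_ty$ is a diffeomorphism from $\{y\in\Sigma^\circ,\ 0<t<r(y)\}$ onto an open set, which has full measure by ergodicity. By invariance, $\mu=dt\otimes\nu$ in these coordinates, where

$$
\int r\,d\nu=1,\qquad \nu(\Sigma)\le1/R.
$$

This is the usual representation as a flow under a function [16]. Differentiating $\partial_t(\Psi\circ\Gamma)=g^\Psi\circ\Psi\circ\Gamma$ gives

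$$
A^\Psi\circ\Gamma=K[D(\Psi\circ\Gamma)]. \tag{9}
$$

*Step 2: The total cost.* The function $\mathcal C(\cdot,T)$ is upper semicontinuous, and $\mathcal C(x,T+t)\le\mathcal C(x,T)+Ct$. Fix $\epsilon>0$. Lemma B.3 and Egorov's theorem give $T_0$ and a compact set $\mathcal G$ with $\mu(\mathcal G)>1-\epsilon$, such that

$$
\mathcal C(x,T)\le(\mathcal R_p^p+\epsilon)T\qquad(x\in\mathcal G,\ T\ge T_0).
$$

On each column of the tower, use $N=I$ until the first visit to $\mathcal G$. If there is no visit, or less than time $T_0$ remains, use $N=I$ throughout. This gives

$$
\mathcal C(y,r(y))\le C\int_0^{r(y)}\mathbf 1_{\mathcal G^c}(F_ty)\,dt+CT_0+(\mathcal R_p^p+\epsilon)\,r(y).
$$

Taking $R\ge T_0/\epsilon$, we obtain $\int\mathcal C(y,r(y))\,d\nu\le\mathcal R_p^p+C\epsilon$.

*Step 3: Finitely many loops.* For $N$ admissible on $(0,T)$, the saving

$$
\mathcal S_N(y)=\int_0^T\big(\ell(K[D\Gamma])-\ell(K[D\Gamma\,N])\big)\,dt
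$$

is continuous on the open set $\{y\in\Sigma^\circ:r(y)>T\}$. By the Lindelöf property, countably many pairs $(N,T)$ give the same pointwise supremum as all pairs.

Monotone convergence and inner regularity then give finitely many pairs $(N_i,T_i)$ and disjoint compact sets $S_i\subset\{r>T_i\}$ with

$$
\int\ell(A)\,d\mu-\sum_i\int_{S_i}\mathcal S_{N_i}\,d\nu\le\int\mathcal C(y,r(y))\,d\nu+\epsilon\le\mathcal R_p^p+C\epsilon. \tag{10}
$$

*Step 4: The recoding.* Choose disjoint open sets $U_i\supset S_i$, relatively compact in $\Sigma^\circ\cap\{r>T_i\}$, and take $H_i$ from Proposition B.1. Put $\Psi=\Gamma H_i\Gamma^{-1}$ on $\Gamma((0,T_i)\times U_i)$, and $\Psi=\mathrm{id}$ elsewhere.

Let the accuracy in that proposition tend to zero. Property 1 gives $\Psi\to\mathrm{id}$ and $g^\Psi\to g$ uniformly. By (9), and (8) with $\Theta=\Gamma$, the integral $\int\ell(A^\Psi)\,d\mu$ tends to the left side of (10). Since $\epsilon$ was arbitrary, (6) follows. This completes the proof of Theorem 3.3. ∎

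## C Global Infimum and Collapse

*Proof of Theorem 4.1, part 1.* The idle coordinate adds a zero exponent. Lemma A.1 and $\|\kappa^\Psi\|_p>0$ give $\mathcal J_p(\Psi)>|\lambda|$.

By the Poincaré–Bendixson theorem, Assumption 3.2 forces $n\ge3$, so Theorem 3.3 applies in $\mathbb R^{n+1}$. It thus suffices to make $\|\kappa^\Psi\|_p$ arbitrarily small with a recoding $\Psi(x,w)=(x,w+\phi(x))$, where $\phi\in C_c^\infty$.

Use the tower of Appendix B.3 with $R$ large. Choose finitely many compact sets $S_i\subset\Sigma^\circ\cap\{i<r\le i+1\}$ of positive measure, indexed by integers, with $\sum_i\int_{S_i}r\,d\nu\ge1-1/R$. Choose cutoffs $0\le\chi_i\le1$ equal to one on $S_i$, with disjoint compact supports in $\Sigma^\circ\cap\{r>i\}$ of measure at most $2\nu(S_i)$.

Over $S_i$, the times in $I_i=[0,1]\cup[i-2,i]$ are within three units of a visit to $\Sigma$. After shrinking the supports, we therefore have $|g\circ\Gamma|\ge c$ on $I_i\times\operatorname{supp}\chi_i$, with $c>0$ independent of $R$.

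Fix $a\ge1$. Choose $\gamma_i\in C_c^\infty(0,i)$ with

$$
\gamma_i=a\text{ on }[1,i-2],\qquad \int_0^i\sinh\gamma_i\,dt=0,\qquad |\dot\gamma_i|\le C(a+\log i).
$$

To do so, take a plateau of height $a$ supported in $(0,i-1)$, and subtract a multiple of a fixed bump in $(i-1,i)$. The multiple needed is $O(a+\log i)$.

Set $\phi(\Gamma(t,y))=\sum_i\chi_i(y)\int_0^t\sinh\gamma_i$, extended by zero. Over $\operatorname{supp}\chi_i$, the recoded velocity is $(g,\chi_i\sinh\gamma_i)$ and the acceleration is $(Ag,\chi_i\dot\gamma_i\cosh\gamma_i)$. Hence

$$
\kappa^\Psi\le\kappa+\frac{|\dot\gamma_i|}{\min(1,|g|)}.
$$

On the sets $[1,i-2]\times S_i$, whose total measure is at least $1-5/R$, we also have $\kappa^\Psi\le C/\sinh a$. Using $\sum_ii\,\nu(S_i)\le1$, we conclude that

$$
\|\kappa^\Psi\|_p^p\le\frac{C}{\sinh^pa}+\frac CR+C\sup_{i\ge R-1}\frac{(a+\log i)^p}{i}.
$$

Let $R\to\infty$, and then $a\to\infty$. ∎

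*Proof of part 2.* Lemma A.1 gives $\|\kappa^{\Psi_j}\|_1\to0$. Put $z_j(t)=\Psi_j(F_tx,0)$ and fix $T$. With probability tending to one, $\int_0^T|\ddot z_j|/|\dot z_j|\,dt\le\log(3/2)$.

On this event, Gronwall's lemma gives $|\dot z_j(t)-\dot z_j(0)|\le|\dot z_j(0)|/2$ on $[0,T]$. Therefore

$$
|z_j(t)-z_j(0)|\le\frac{3t}{T}\,|z_j(T)-z_j(0)|.
$$

By stationarity, $|z_j(T)-z_j(0)|$ is tight uniformly in $j$ and $T$. Letting $j\to\infty$ and then $T\to\infty$ shows that $z_j(t)-z_j(0)\to0$ in probability for each $t\ge0$.

Assume $\int\varphi\,d\mu=0$, and put $Y_j=z_j(0)+\varepsilon\zeta$. Let $q_j(Y_j)$ be the sign of $\mathbb E[\varphi\mid Y_j]$, and let $u_j(x)=\mathbb E[q_j(Y_j)\mid x]$. Then

$$
\mathbb E\,\big|\mathbb E[\varphi\mid Y_j]\big|=\int\varphi\,u_j\,d\mu.
$$

Gaussian smoothing makes $u_j$ a $1/\varepsilon$-Lipschitz function of $z_j(0)$, bounded by one. Thus $u_j\circ F_t-u_j\to0$ in $L^2$. Every weak limit point of $(u_j)$ is invariant, hence constant, and the integral tends to zero. The squared conditional expectations are uniformly integrable, so the convergence also holds in $L^2$. ∎

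## D Persistence of the Penalty under Latent Noise

We use an elementary qualitative relative of Norris's lemma [17].

**Lemma D.1.** *Let Itô processes $Y^j$ tend to zero uniformly on $[0,1]$ in probability. Suppose their drifts $\beta^j$ have $\int_0^1|\beta^j|\,dt$ bounded in probability. Then their quadratic variations and their integrated drifts tend to zero uniformly in probability.*

*Proof.* Stop when $|Y^j|\ge\eta$ or $\int|\beta^j|\ge R$. Itô's formula for $|Y^j|^2$ bounds the expected stopped quadratic variation by $\eta^2+2\eta R$. Let $j\to\infty$, $\eta\to0$ and $R\to\infty$, in that order. The quadratic variations tend to zero. Hence so do the martingale parts and the integrated drifts. ∎

*Proof of Theorem 3.5.* The constant sequence gives $\mathcal J_p^{\rm eff}\le\mathcal J_p(\mathrm{id})$. For the converse, let $(\Psi_j)$ be negligible. Write $\psi_j=\Psi_j-\mathrm{id}$ and $A_k^j=A_k^{\Psi_j}$. Uniformly on $\mathbb R^n$,

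$$
L\psi_j\to0,\qquad g_k\psi_j\to0\quad(k\ge1). \tag{11}
$$

The fields $g_k=(0,\sigma_k(h))$ commute, and $L=g_0+\frac12\sum_{k\ge1}g_k^2$. Hence

$$
Lg_k=g_kL+V_k,\qquad V_k=[g_0,g_k]. \tag{12}
$$

The $h$-component of $V_k$ is $-\partial_zf\,\sigma_k$. Thus the fields $g_k,V_k$ with $k\ge1$ span $\mathbb R^n$ on $\Omega$.

Hörmander's theorem [18] states that a smooth operator $\sum X_k^2+X_0+c$ is hypoelliptic wherever the fields and their brackets span. Apply it to the Fokker–Planck operator. For any initial law, the measure $dt\,\mathbb P(x_t\in dx)$ then has a smooth density on $(0,1)\times\Omega$. For the initial law $\mu$, call this measure $m$. By assumption, $m$ is carried by that set.

*Step 1: An averaging estimate.* Fix $k\ge1$ and put

$$
w_j=g_k(L\psi_j)=A_0^j\,(g_k^{\Psi_j}\circ\Psi_j)-A_0g_k.
$$

This sequence is bounded in $L^2(m)$. Integration by parts against functions in $C_c^\infty((0,1)\times\Omega)$, together with (11), shows that it tends weakly to zero.

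For fixed $t$, we claim that $\mathcal Tq=\int_0^tq(u,x_u)\,du$ is a compact operator from $L^2(m)$ to $L^1(\mathbb P)$. By the Markov property and the existence of densities, the joint occupation measure $\pi$ of $(u,x_u,u',x_{u'})$, for $u,u'\le t$, is absolutely continuous with respect to $m\otimes m$. So if $q_j\to0$ weak-$*$ in $L^\infty(m)$, then

$$
\mathbb E(\mathcal Tq_j)^2=\int q_j\otimes q_j\,d\pi\to0.
$$

Thus $\mathcal T$ maps balls of $L^\infty(m)$ to compact sets. Truncating $q$ at level $R$ changes $\mathcal Tq$ by at most $\|q\|_{L^2(m)}^2/R$ in $L^1$, which proves the claim. Consequently,

$$
\int_0^tw_j(x_u)\,du\to0\quad\text{in probability}. \tag{13}
$$

*Step 2: Tightness of the derivatives.* Let $M_t^j=D\Psi_j(x_t)$. Differentiate the identities $g_k\Psi_j=g_k^{\Psi_j}\circ\Psi_j$ for $k\ge1$ and $L\Psi_j=g_0^{\Psi_j}\circ\Psi_j$. Itô's formula then gives

$$
dM^j=\sum_{k\ge1}Q_k^j\,dB^k+\Big(A_0^jM^j-M^jA_0-\sum_{k\ge1}Q_k^jA_k\Big)dt,\qquad Q_k^j=A_k^jM^j-M^jA_k. \tag{14}
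$$

All coefficients are bounded by $a_j(t)|M^j_t|$, where $\sup_j\mathbb E\int_0^1a_j^4\,dt<\infty$. Itô's formula for $\log|M^j|$ shows that

$$
\sup_t\big|\log|M_t^j|-\log|M_0^j|\big|\quad\text{is bounded in probability}. \tag{15}
$$

Put $c_j=(1+|M_0^j|)^{-1}$. The coefficients of $c_jM^j$ are bounded in probability in $L^4(0,1)$. After localization, the Burkholder–Davis–Gundy inequality bounds the eighth moments of its increments by $C|t-u|^2$. By Kolmogorov's criterion, $(c_jM^j)$ is tight in the space of continuous paths.

*Step 3: The derivatives converge to the identity.* By (12), the process $c_j(g_k\psi_j)(x_t)$ has drift

$$
c_j(M_t^j-I)V_k(x_t)+c_jw_j(x_t).
$$

Lemma D.1, (11) and (13) show that the integral of the first term over each $[0,t]$ tends to zero in probability. By tightness, that term itself tends to zero uniformly in probability. Also $(M^j-I)g_k=g_k\psi_j\to0$.

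The spanning condition now gives $c_j(M_t^j-I)\to0$ in probability for almost every $t$. Combining this at one such time with (15) shows that $|M_0^j|$ is bounded in probability. Hence $(M^j)$ is tight, and $M^j\to I$ uniformly in probability.

*Step 4: Lower semicontinuity.* Apply Lemma D.1 to $M^j-I$. It shows that $\int_0^1|Q_k^j|^2dt$ and the integrated drift in (14) tend to zero in probability. Since $M^j\to I$ uniformly, we obtain, for every $k\ge0$ and every $t$,

$$
\int_0^t(A_k^j-A_k)(x_u)\,du\to0\quad\text{in probability}.
$$

Apply Jensen's inequality on each interval of a partition of $[0,1]$, use Fatou's lemma as $j\to\infty$, and then let the mesh tend to zero. This gives $\liminf_j\mathcal J_p(\Psi_j)\ge\mathcal J_p(\mathrm{id})$. ∎
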